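# Block Size versus Number of Coded Diffraction Patterns in Mask-Independent Convex Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseLift recovers a signal in $\mathbb C^n$ from a logarithmic number of random coded diffraction patterns, at the price of a semidefinite constraint of order $n$. We ask how far this constraint can be shrunk. We consider all lifted convex relaxations that are chosen independently of the masks and use $N$ semidefinite blocks of order at most $k$, with any number of auxiliary variables. For admissible random masks and any fixed signal with well-spread entries, every such relaxation needs $n/(k\,\mathrm{polylog}(nN))$ patterns. With fewer, its feasible set is likely to come close to any other prescribed well-spread signal. Conversely, for $2\le k\le n$, an explicit relaxation with $O(n^2/k^2)$ blocks of order at most $k$ recovers any fixed signal with high probability from $O((n/k)\log^4 n)$ patterns. In particular, mask-independent linear and second-order cone relaxations of polynomial size need nearly $n^2$ intensities.

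## 1 Introduction

### 1.1 The phase retrieval problem

A detector in the far field of an illuminated object records the squared modulus of a Fourier transform and loses its phase. One remedy is to repeat the experiment behind several known masks $d_1,\dots,d_L\in\mathbb C^n$. For an object $x\in\mathbb C^n$, $n\ge2$, this yields the *coded diffraction patterns*

$$y_{\ell,\omega}=\Big|\sum_{t=0}^{n-1}x_t\,\bar d_\ell[t]\,e^{-2\pi i\omega t/n}\Big|^2,\qquad 0\le\omega\le n-1,\quad 1\le \ell\le L .$$

We use the model of Candès, Li and Soltanolkotabi [1]. The mask entries are independent copies of an *admissible* variable $d$. After normalization, this means that $d$ is symmetric and

$$|d|\le M,\qquad \mathbb E|d|^2=1,\qquad \mathbb E d^2=0,\qquad \mathbb E|d|^4=2 .$$

The octanary masks of [1] are an example.

### 1.2 Convex relaxation

Put $D_\ell=\operatorname{diag}(d_\ell)$ and $f_\omega[t]=e^{2\pi i\omega t/n}$. Then $y=\mathcal A(xx^*)$, where $\mathcal A(X)_{\ell,\omega}=f_\omega^*D_\ell^*XD_\ell f_\omega$. PhaseLift [2] replaces the rank-one matrices by the semidefinite cone. The theorem of [1] says that, for fixed $x$ and $L\ge C\log^4n$, with high probability

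$$\{X\succeq0:\ \mathcal A(X)=y\}=\{xx^*\}.\tag{1.1}$$

With $\|x\|_2$ known, Gross, Krahmer and Kueng [3] reduced the number of patterns to $O(\log^2n)$ in a related model, and Huang and Li [4] reached the optimal order $O(\log n)$.

### 1.3 This paper

The number of patterns in (1.1) is therefore understood. The other cost is the $n\times n$ semidefinite constraint. A common way to reduce such a cost is to substitute linear inequalities, second-order cones, or many small semidefinite constraints [5, 6]. Auxiliary variables can make these substitutes very powerful [7]. Moreover, a substitute need not approximate the whole cone. It only has to isolate one rank-one matrix inside a random affine space.

We determine, up to logarithmic factors, how many patterns this substitution costs when the substitute, like the semidefinite cone itself, does not depend on the masks.

### 1.4 Relaxations with small blocks

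A set $K$ of Hermitian $n\times n$ matrices has a *$(k,N)$-lift* if

$$K=\{X:\ \text{there is }\xi\text{ with }(X,\xi)\in\mathcal V\text{ and }\mathcal G_j(X,\xi)\succeq0\text{ for }1\le j\le N\}.$$

Here $\xi$ is a real vector of any length, $\mathcal V$ is an affine subspace, and each $\mathcal G_j$ is a real affine map into the Hermitian matrices of some order at most $k$. We call $K$ a *relaxation* if it contains $zz^*$ for every unit vector $z$.

The semidefinite cone has $k=n$ and $N=1$. The case $k=1$ covers all linear programs with $N$ inequalities. The case $k=2$ covers all second-order cone programs whose cones have total dimension $N$.

For an explicit family, let $2\le k\le n$. Cut $\{0,\dots,n-1\}$ into $B\le4n/k$ consecutive intervals of length $\lfloor k/2\rfloor$, the last possibly shorter, and set

$$K_k=\{X:\ \text{the principal submatrix on the union of any two intervals is}\succeq0\}.$$

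This relaxation has at most $8n^2/k^2$ blocks and no auxiliary variables.

### 1.5 Main results

Throughout, the masks are admissible, and $c,C>0$ denote constants that depend only on $M$.

**Theorem 1.1.** *Let $K$ be a relaxation that has a $(k,N)$-lift and does not depend on the masks. Fix $0<\varepsilon\le1$ and two unit vectors $x,x'$ whose entries have modulus at most $\sqrt{\mu/n}$. Suppose that*

$$L\le\frac{c\,\varepsilon^2\,n}{\mu\,k\,\log n\,\log^6(nN)}.\tag{1.2}$$

*Then, with probability at least $1-1/n$, there is $X\in K$ with*

$$\mathcal A(X)=\mathcal A(xx^*),\qquad\operatorname{tr}X=1,\qquad\|X-x'x'^*\|_F\le\varepsilon .$$

Thus the relaxation fits the data of $x$ exactly with a matrix that represents, almost exactly, an unrelated signal. Both random signal models of [1] have $\mu=O(\log n)$ with high probability.

An objective that is constant on the matrices $zz^*$ with $\|z\|_2=1$, such as the trace, does not help, because Theorem 1.1 applies to its sublevel set. For general objectives we have the following.

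**Corollary 1.2.** *Let $f$ be an extended-real-valued function on Hermitian matrices that does not depend on the masks. Assume that $f(zz^*)$ is finite for all unit $z$ and that all sublevel sets of $f$ have $(k,N)$-lifts. If (1.2) holds with $\mu=1$ and $\varepsilon=1/2$, then there is a unit vector $x$, depending only on $f$, with the following property. With probability at least $1-1/n$, some $X$ obeys*

$$\mathcal A(X)=\mathcal A(xx^*),\qquad f(X)\le f(xx^*),\qquad\|X-xx^*\|_F\ge1/2 .$$

The ratio $n/k$ in (1.2) is correct for every block size from $2$ to $n$.

**Theorem 1.3.** *Let $2\le k\le n$ and fix any unit vector $x$. If*

$$L\ge C\,\frac nk\,\log^4n,$$

*then, with probability at least $1-1/n$, the only $X\in K_k$ with $\mathcal A(X)=\mathcal A(xx^*)$ is $xx^*$.*

For mask-independent relaxations and signals with polylogarithmic $\mu$, these results have three consequences.

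- With polynomially many blocks of order $k\ge2$, the optimal number of patterns is $n/k$ up to logarithmic factors. A polylogarithmic number of patterns, as in [1], requires $k\ge n/\mathrm{polylog}\,n$.
- Linear and second-order cone relaxations of polynomial size need $n^2/\mathrm{polylog}\,n$ intensities, which is almost the number of entries of $X$.
- Linear and second-order cone relaxations that succeed with polylogarithmically many patterns have size at least $\exp(n^{1/6-o(1)})$.

### 1.6 Other approaches and related works

The closest results concern approximation of the semidefinite cone. Fawzi [8] treated polytopes, and Song and Parrilo [9] treated blocks of order $k$. The latter show that a set containing the trace-one positive semidefinite matrices, and having comparable Gaussian width, needs $\exp(c\min\{n^{1/3},\sqrt{n/k}\})$ blocks. Chandrasekaran, Recht, Parrilo and Willsky [10, §4.3] exhibit a trade-off between specific relaxations and the number of Gaussian measurements.

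Gaussian width governs recovery when the null space of the measurements is uniformly distributed [11]. The null space of $\mathcal A$ is far from uniform: it splits along the cyclic diagonals and is determined by only $nL$ random variables. We therefore construct the spurious solution directly.

Several ingredients are borrowed. Truncating the blocks of a lift and applying hypercontractivity follows [8, 9]. Signed densities are standard in extension complexity [12]. Iterating the noncommutative Khintchine inequality goes back to Haagerup and Pisier [13]. The cone $K_k$ is dual to the block factor-width-two cone of [6]. Our proof of Theorem 1.3 adapts the argument of [1], which rests on Gross's golfing scheme [14], to a larger tangent space and a blockwise norm. For $k$ of order $n$, that theorem does not improve on the pattern counts known for PhaseLift.

Theorem 1.1 is not a lower bound for all algorithms. Wirtinger flow [15] and polarization [16] are not relaxations in our sense. Neither is PhaseMax [17, 18], which optimizes in $\mathbb C^n$ around an initial estimate.

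## 2 Proofs

Indices are taken modulo $n$, and $\mathcal A$ is extended to all complex matrices. We write $\langle X,Y\rangle=\operatorname{tr}X^*Y$, $\|X\|$ for the operator norm, and $\|X\|_{S_r}$ for the Schatten norm. For an index set $\alpha$, the vector $x_\alpha$ equals $x$ on $\alpha$ and vanishes elsewhere. *Signs* are independent uniform $\pm1$ variables.

"With high probability" (w.h.p.) means with probability at least $1-n^{-\gamma}$, where $\gamma$ can be made as large as we wish by adjusting $c$ and $C$. We may therefore intersect polynomially many such events. We often use Markov's inequality in the form $\mathbb P(|\psi|>e\|\psi\|_{L^r})\le e^{-r}$.

Sections 2.2–2.4 prove the lower bound, and Sections 2.5–2.7 prove the upper bound.

### 2.1 Preliminaries

Define vectors in $\mathbb C^L$ by

$$w_{p,s}=\big(\bar d_\ell[p]\,d_\ell[p+s]\big)_{\ell=1}^L,\qquad a_s(X)=\sum_pX_{p,p+s}\,w_{p,s}.$$

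Expanding the definition of $\mathcal A$ gives $\mathcal A(X)_{\ell,\omega}=\sum_se^{2\pi i\omega s/n}a_s(X)[\ell]$. Hence

$$\mathcal A(X)=0\iff a_s(X)=0\ \text{ for all }s.\tag{2.1}$$

Also $a_s(X^*)=\overline{a_{-s}(X)}$. Besides the scalar Hoeffding inequality, we need three known results.

**Lemma 2.1.** *Let $r\ge2$.*

*(a) (Hypercontractivity [19, Theorem 9.21].) A polynomial $\psi$ of degree at most two in signs obeys $\|\psi\|_{L^r}\le(r-1)\|\psi\|_{L^2}$.*

*(b) (Noncommutative Khintchine inequality [20, §9.8].) For signs $\sigma_i$ and rectangular matrices $A_i$ of equal size,*

$$\mathbb E\Big\|\sum_i\sigma_iA_i\Big\|_{S_r}^r\le(C\sqrt r)^r\Big(\big\|[A_1\ A_2\ \cdots]\big\|_{S_r}^r+\big\|[A_1^*\ A_2^*\ \cdots]\big\|_{S_r}^r\Big).$$

*(c) (Matrix Chernoff inequality [21].) Let $S_i\succeq0$ be independent matrices of order $q$ with $\|S_i\|\le R$ and $\sum_i\mathbb ES_i\succeq aI$. Then $\sum_iS_i\succeq aI/2$ except with probability at most $qe^{-a/(8R)}$.*

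Part (a) holds for complex coefficients, by Minkowski's inequality applied to $(\operatorname{Re}\psi)^2+(\operatorname{Im}\psi)^2$.

### 2.2 Matrices that a small lift cannot exclude

In Sections 2.2–2.4 we assume (1.2) and put $\Lambda=\log(nN)$ and $\nu=\mu/n\ge1/n$. Since $c$ is small, $n$ is large, $k\nu\le1$, and $L\le cn/\log n$. Let $\mathcal Z=\{(\pm1\pm i)/\sqrt2\}^n$.

**Lemma 2.2.** *Suppose $K$ has a $(k,N)$-lift and contains $zz^*/n$ for all $z\in\mathcal Z$. Then there are square matrices $G^j_{pq}$ of order at most $k$, for $1\le j\le N$ and $p\ne q$, such that*

$$G^j_{qp}=(G^j_{pq})^*,\qquad\sum_{p\ne q}(G^j_{pq})^*G^j_{pq}\preceq\lambda^2I,\qquad\lambda=C\sqrt k\,\Lambda,\tag{2.2}$$

*and such that $I/n+H\in K$ for every Hermitian $H$ with zero diagonal and*

$$\|H\|_K:=\max\Big\{\|H\|_F,\ \max_j\,n\Big\|\sum_{p\ne q}H_{pq}G^j_{pq}\Big\|\Big\}\le\frac12 .$$

**Proof.** Let $z$ be uniform on $\mathcal Z$ and put $\chi_{pq}=\bar z_pz_q$ for $p\ne q$. Since $z_p$ is symmetric and $\mathbb Ez_p^2=0$, these functions and the constant $1$ are orthonormal. Their span $V$ is closed under conjugation. By Cauchy–Schwarz, $\|\psi\|_{L^\infty}\le n\|\psi\|_{L^2}$ on $V$.

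For each $z$, choose a witness $\xi(z)$ for $zz^*/n\in K$, and put $g_j(z)=\mathcal G_j(zz^*/n,\xi(z))\succeq0$. All the maps in the lift are affine. So for any real function $\rho$ on $\mathcal Z$, nonnegative or not,

$$\mathbb E\rho=1\ \text{ and }\ \mathbb E[\rho g_j]\succeq0\text{ for all }j\quad\Longrightarrow\quad\mathbb E[\rho\,zz^*/n]\in K.\tag{2.3}$$

Every $g_j(z)$ vanishes on the kernel of $\mathbb Eg_j$. Restrict to the orthogonal complement of this kernel and multiply on both sides by $(\mathbb Eg_j)^{-1/2}$. This does not affect (2.3), so we may assume $\mathbb Eg_j=I$.

Let $R=4kNn^4$, and let $\Omega$ be the set where $\operatorname{tr}g_j\le R$ for all $j$. By Markov's inequality, $\mathbb P(\Omega^c)\le1/(4n^4)$. Define

$$G^j_{pq}=\mathbb E[\mathbf 1_\Omega\,\chi_{pq}\,g_j].$$

For unit vectors $a,b$, the function $\varphi=\mathbf 1_\Omega\,a^*g_jb$ obeys $|\varphi|\le R$ and $\mathbb E|\varphi|\le1$. Let $\psi$ be a combination of the $\chi_{pq}$ with $\|\psi\|_{L^2}=1$. Hölder's inequality and Lemma 2.1(a), with $r=\log R$, give

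$$|\mathbb E\varphi\psi|\le R^{1/r}(r-1)\le e\log R .$$

Thus $\sum_{p\ne q}|a^*G^j_{pq}b|^2\le e^2\log^2R$. Summing over $a$ in an orthonormal basis proves (2.2).

Now let $H$ be as in the statement. The function $\psi_H=n\sum H_{pq}\chi_{pq}$ is real, and $\|\psi_H\|_{L^2}\le n/2$. We correct it for the truncation to $\Omega$. Let $P_V$ be the orthogonal projection onto $V$. The operator $S\psi=P_V(\mathbf 1_{\Omega^c}\psi)$ on $V$ is positive semidefinite, commutes with conjugation, and has norm at most $n^2\mathbb P(\Omega^c)\le1/(4n^2)$. Hence $\tilde\psi=(\mathrm{Id}-S)^{-1}\psi_H$ is real, and

$$P_V(\mathbf 1_\Omega\tilde\psi)=\psi_H,\qquad\|\tilde\psi-\psi_H\|_{L^\infty}\le n\cdot\frac1{2n^2}\cdot\frac n2=\frac14 .$$

Take $\rho=1+\mathbf 1_\Omega\tilde\psi$. The first identity gives $\mathbb E\rho=1$ and $\mathbb E[\rho\,zz^*/n]=I/n+H$. Finally,

$$\mathbb E[\rho g_j]=I+n\sum_{p\ne q}H_{pq}G^j_{pq}+\mathbb E[\mathbf 1_\Omega(\tilde\psi-\psi_H)g_j]\succeq\Big(1-\frac12-\frac14\Big)I,$$

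so (2.3) applies. ∎

Note that $\|\cdot\|_K$ is a norm on all complex matrices with zero diagonal, and that $\|H^*\|_K=\|H\|_K$.

### 2.3 Fitting the data

We next fit the data of $x$ by a matrix close to $I/n$ in this norm. The key estimate is proved in Section 2.8.

**Lemma 2.3.** *Let $G_{pq}$ have order at most $k$ and obey (2.2). Let $x$ be a unit vector with $\|x\|_\infty^2\le\nu\le1/k$. Suppose that $|c_{pqtt'}|\le|x_t||x_{t'}|$, and that $c_{pqtt'}=0$ unless the four indices are distinct and $q-p=t'-t$. Then, for signs $\sigma_t$ and $r\ge\max(2,\log n)$,*

$$\Big(\mathbb E\Big\|\sum_{p,q,t,t'}\sigma_p\sigma_q\sigma_t\sigma_{t'}\,c_{pqtt'}\,G_{pq}\Big\|^r\Big)^{1/r}\le Cr^2\lambda\sqrt\nu .$$

In the next two lemmas, $x$ is a fixed unit vector with $\|x\|_\infty^2\le\nu$, and

$$\eta=C\Lambda^3\sqrt{k\nu L\log n}.$$

**Lemma 2.4.** *W.h.p. there is a Hermitian $H$ with zero diagonal such that $a_s(H)=a_s(xx^*)$ for all $s\ne0$, and $\|H\|_K\le\eta$.*

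**Proof.** Split the indices into eight parts of size at most $\lceil n/8\rceil$. Then $xx^*$ is the sum of 64 matrices $x_\alpha x_\beta^*$, where $\alpha,\beta$ range over the parts. It suffices to fit each of these separately, add the results, and take the Hermitian part. We fit $x_\alpha x_\beta^*$ by a matrix supported *outside* $\alpha\cup\beta$, where the masks are independent of the data to be fitted.

*Construction.* For $s\ne0$, at least $n/2-4$ indices $p$ have $p,p+s\notin\alpha\cup\beta$. Each pair $\{p,p+s\}$ meets at most two others. So a greedy choice gives a set $P_s$ of at least $n/8$ such indices whose pairs are disjoint.

The vectors $w_{p,s}$, $p\in P_s$, are independent, with $\mathbb Ew_{p,s}w_{p,s}^*=I$ and $\|w_{p,s}\|_2^2\le M^4L$. By Lemma 2.1(c), w.h.p.

$$\Gamma_s:=\sum_{p\in P_s}w_{p,s}w_{p,s}^*\succeq\frac n{16}I.\tag{2.4}$$

If $t\in\alpha$ and $t+s\in\beta$, then $w_{t,s}$ is independent of these vectors and has independent, centered, bounded entries. Under (2.4), $\|\Gamma_s^{-1}w_{p,s}\|_2\le C\sqrt L/n$. Hoeffding's inequality therefore gives, w.h.p.,

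$$|\pi_s(p,t)|\le\kappa:=\frac{C\sqrt{L\log n}}n,\qquad\text{where }\ \pi_s(p,t)=w_{p,s}^*\Gamma_s^{-1}w_{t,s}.\tag{2.5}$$

Let $\mathcal E$ be the event that (2.4) and (2.5) hold for all such $s,p,t$. On $\mathcal E$ set

$$H_{p,p+s}=\sum_{t\in\alpha,\ t+s\in\beta}\pi_s(p,t)\,x_t\bar x_{t+s}\qquad(s\ne0,\ p\in P_s),$$

and let all other entries be zero. By the definition of $\Gamma_s$, we have $a_s(H)=a_s(x_\alpha x_\beta^*)$ for $s\ne0$.

*The norm.* Replace every $d_\ell[t]$ by $\sigma_td_\ell[t]$, using the same signs for all $\ell$. This changes neither the law of the masks, nor $\Gamma_s$, nor $\mathcal E$. It multiplies $\pi_s(p,t)$ by $\sigma_p\sigma_{p+s}\sigma_t\sigma_{t+s}$, and these four indices are distinct. The matrices $G^j_{pq}$ are unchanged because $K$ does not depend on the masks.

Condition on the original masks in $\mathcal E$, and apply Lemma 2.3 with $r=C\Lambda$. Markov's inequality and a union bound over the $N$ blocks give, w.h.p.,

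$$\max_j\,n\Big\|\sum_{p\ne q}H_{pq}G^j_{pq}\Big\|\le Cn\kappa\,\Lambda^2\lambda\sqrt\nu\le C\Lambda^3\sqrt{k\nu L\log n}.$$

Up to a sign, $H_{p,p+s}$ is a quadratic polynomial in $\sigma$ with second moment at most $2\kappa^2\sum_t|x_t|^2|x_{t+s}|^2$. Apply Lemma 2.1(a) to each entry and sum over $p$ and $s$. W.h.p. this gives

$$\|H\|_F^2\le Cn\kappa^2\log^2n\le C\nu L\log^3n.\qquad∎$$

The main diagonal is handled by a similar argument, given in the Appendix.

**Lemma 2.5.** *W.h.p. there is a real diagonal matrix $F$ with $\operatorname{tr}F=0$, $a_0(I/n+F)=a_0(xx^*)$ and $\|F\|\le\eta/n$.*

### 2.4 Proofs of Theorem 1.1 and Corollary 1.2

By (1.2) we have $\eta\le\varepsilon/16$. Apply Lemmas 2.4 and 2.5 to $x$ and to $x'$. By (2.1), the resulting matrices obey

$$\mathcal A(I/n+H+F)=\mathcal A(xx^*),\qquad\mathcal A(I/n+H'+F')=\mathcal A(x'x'^*).$$

Put $\theta=\varepsilon/2$ and

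$$\tilde H=\frac{H-(1-\theta)H'}\theta,\qquad\tilde F=\frac{F-(1-\theta)F'}\theta,\qquad Y=\frac In+\tilde H+\tilde F .$$

Then $\|\tilde H\|_K\le1/4$ and $\|\tilde F\|\le1/(4n)$. Lemma 2.2 puts $I/n+2\tilde H$ in $K$. The matrix $I/n+2\tilde F$ is a convex combination of the coordinate projections $e_te_t^*$, so it also lies in $K$. Hence their midpoint $Y$ lies in $K$, and so does

$$X=(1-\theta)\,x'x'^*+\theta Y .$$

By linearity, $\mathcal A(X)=\mathcal A(xx^*)$ and $\operatorname{tr}X=1$. Since $\|Y\|_F\le1$, we have $\|X-x'x'^*\|_F\le2\theta=\varepsilon$. This proves Theorem 1.1.

For the corollary, let $x$ maximize $f(xx^*)$ over the finite set $\mathcal Z/\sqrt n$. Obtain $x'$ by changing the signs of $\lfloor n/2\rfloor$ entries of $x$, so that $\|xx^*-x'x'^*\|_F\ge1$. The set $K=\{f\le f(xx^*)\}$ satisfies the hypotheses of Lemma 2.2 and contains $x'x'^*$.

All entries of $x$ and $x'$ have modulus $n^{-1/2}$. We may therefore take $F=F'=0$, and the matrices $e_te_t^*$ are not needed. The argument above with $\varepsilon=1/2$ gives the required $X$. ∎

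### 2.5 Certificates

We turn to Theorem 1.3. From here through Section 2.7, $\alpha$ and $\beta$ range over the $B$ intervals that define $K_k$, and $X_{\alpha\beta}$ denotes a block of $X$.

Write $x_\alpha=\|x_\alpha\|_2u_\alpha$, where $u_\alpha$ is a unit vector supported on $\alpha$, chosen arbitrarily if $x_\alpha=0$. Put

$$U=\sum_\alpha u_\alpha u_\alpha^*,\qquad Q=I-U,\qquad T=\{X\in\mathbb C^{n\times n}:QXQ=0\}.$$

Then $Qx=0$, and the orthogonal projection onto $T$ is $X_T=X-QXQ=UX+QXU$. Define

$$[X]=\max_\alpha\sum_\beta\|X_{\alpha\beta}\|.$$

Since $Q$ is block diagonal, $[QXQ]\le[X]$. For Hermitian $X$,

$$\|X_T\|_F^2\le2\|XU\|_F^2\le2\sum_{\alpha,\beta}\|X_{\alpha\beta}\|^2.\tag{2.6}$$

We use the masks in pairs $(d,d')$. For $s\ne0$, let $W_s$ have entries $d[p]\bar d[p+s]$ at the positions $(p,p+s)$ and zeros elsewhere. Let $W_0=\operatorname{diag}(|d|^2-|d'|^2)/\sqrt2$, and set

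$$\mathcal RX=\sum_s\langle W_s,X\rangle W_s .$$

This operator is positive semidefinite and acts on each cyclic diagonal separately. Its norm is at most $M^4n$. It preserves Hermitian matrices, because $W_{-s}=W_s^*$. By (2.1), it vanishes on $\ker\mathcal A$ and its range is orthogonal to $\ker\mathcal A$.

The $n$ entries on the diagonal supporting $W_s$ are orthonormal random variables. This uses $\mathbb E|d|^4=2$ when $s=0$, and $\mathbb Ed^2=0$ when $s=n/2$. Hence $\mathbb E\mathcal R=\mathrm{Id}$.

A *batch* $\bar{\mathcal R}$ is the average of $m=\lceil CB\log^3n\rceil$ independent copies of $\mathcal R$.

**Lemma 2.6.** *Assume the following two conditions.*

1. *Some batch obeys $\langle X,\bar{\mathcal R}X\rangle\ge\|X\|_F^2/4$ for all $X\in T$.*
2. *There is a Hermitian $Y\perp\ker\mathcal A$ such that $\Delta=Y-(I-xx^*)$ obeys*
$$[Q\Delta Q]\le\frac12,\qquad\|\Delta_T\|_F\le\frac1{8M^2n^{3/2}}.$$

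*Then $xx^*$ is the only $X\in K_k$ with $\mathcal A(X)=\mathcal A(xx^*)$.*

**Proof.** Let $xx^*+H\in K_k$ with $\mathcal A(H)=0$. Since $Q$ is block diagonal, $P=QHQ=Q(xx^*+H)Q$ also lies in $K_k$. Put $\tau_\alpha=\operatorname{tr}P_{\alpha\alpha}\ge0$ and $\tau=\sum_\alpha\tau_\alpha=\langle Q,H\rangle$.

Factoring the positive semidefinite submatrix on $\alpha\cup\beta$ gives $\|P_{\alpha\beta}\|_{S_1}\le(\tau_\alpha+\tau_\beta)/2$. Consequently,

$$|\langle Q\Delta Q,P\rangle|\le[Q\Delta Q]\,\tau\le\tau/2,\qquad\|P\|_F\le B\tau\le n\tau .$$

Because $\bar{\mathcal R}H=0$, we have $\langle H_T,\bar{\mathcal R}H_T\rangle=\langle P,\bar{\mathcal R}P\rangle\le M^4n\|P\|_F^2$. Condition 1 then gives $\|H_T\|_F\le2M^2n^{3/2}\tau$.

Next, $v_{\alpha\beta}=\|x_\beta\|_2u_\alpha-\|x_\alpha\|_2u_\beta$ is supported on two intervals and is orthogonal to $x$. Thus $v_{\alpha\beta}^*Hv_{\alpha\beta}\ge0$. Expanding shows that

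$$\sum_{\alpha<\beta}v_{\alpha\beta}v_{\alpha\beta}^*=U-xx^*,$$

so $\langle U-xx^*,H\rangle\ge0$. Altogether,

$$0=\langle Y,H\rangle=\tau+\langle U-xx^*,H\rangle+\langle Q\Delta Q,P\rangle+\langle\Delta_T,H_T\rangle\ge\tau-\frac\tau2-\frac\tau4 .$$

Hence $\tau=0$, which forces $P=0$ and $H_T=0$. ∎

### 2.6 Robust injectivity

**Lemma 2.7.** *A batch obeys condition 1 of Lemma 2.6 w.h.p.*

**Proof.** Consider one copy of $\mathcal R$ and let $D=\operatorname{diag}(d)$. Let $\mathcal F$ be the event that $|f_\omega^*D^*u_\alpha|^2\le C\log n$ for all $\omega$ and $\alpha$. By Hoeffding's inequality, $\mathbb P(\mathcal F^c)\le1/(2M^4n)$. Therefore $\mathbb E[\mathbf 1_{\mathcal F}\mathcal R]\succeq\mathrm{Id}/2$.

For $h\in\mathbb C^n$, write

$$Z=\sum_sh_sW_s=D\,\mathsf C\,D^*+h_0W_0.\tag{2.7}$$

Here $\mathsf C$ is the circulant with eigenvectors $f_\omega$ and eigenvalues $\sum_{s\ne0}h_se^{2\pi i\omega s/n}$. Parseval's identity gives $\|\mathsf Cv\|_2\le\|h\|_2\max_\omega|f_\omega^*v|$, and likewise for $\mathsf C^*$. So on $\mathcal F$,

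$$\|Z_T\|_F^2\le\sum_\alpha\big(\|Zu_\alpha\|_2^2+\|Z^*u_\alpha\|_2^2\big)\le CB\log n\,\|h\|_2^2 .$$

The compression of $\mathcal R$ to $T$ is the map $h\mapsto Z_T$ composed with its adjoint. On $\mathcal F$ its norm is therefore at most $CB\log n$.

Apply Lemma 2.1(c) to the compressions of $m$ copies of $\mathbf 1_{\mathcal F}\mathcal R\preceq\mathcal R$. Condition 1 fails with probability at most $n^2\exp(-cm/(B\log n))$. ∎

### 2.7 Construction of the certificate by golfing

The following estimate, proved in the Appendix, supplies one golfing step.

**Lemma 2.8.** *For a fixed Hermitian $X$, a batch obeys w.h.p.*

$$[\bar{\mathcal R}X-X]\le\frac1{16}\|X\|_F,\qquad\|(\bar{\mathcal R}X-X)_T\|_F\le\frac12\|X\|_F .$$

Let $Y_0$ be the average of $D_\ell D_\ell^*$ over $m$ masks. It is diagonal and orthogonal to $\ker\mathcal A$. By Hoeffding's inequality, $\|Y_0-I\|\le1/(4\sqrt B)$ w.h.p. Using a fresh batch at each step, define

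$$E_b=(I-xx^*-Y_b)_T,\qquad Y_{b+1}=Y_b+\bar{\mathcal R}_{b+1}E_b .$$

All $Y_b$ are Hermitian and orthogonal to $\ker\mathcal A$, and (2.6) gives $\|E_0\|_F\le2$. With $\Delta_b=\bar{\mathcal R}_{b+1}E_b-E_b$, we have

$$E_{b+1}=-(\Delta_b)_T,\qquad Q(Y_{b+1}-Y_b)Q=Q\Delta_bQ .$$

Apply Lemma 2.8 conditionally on the earlier batches. It gives $\|E_b\|_F\le2^{1-b}$ and

$$[Q(Y_b-I+xx^*)Q]\le\frac14+\frac1{16}\sum_{a\ge0}2^{1-a}=\frac12 .$$

After $C\log n$ steps, $Y_b$ meets condition 2 of Lemma 2.6. Together with Lemma 2.7, the construction uses at most $CB\log^4n$ masks. Additional masks only shrink the feasible set. Since $B\le4n/k$, Theorem 1.3 follows. ∎

### 2.8 Proof of Lemma 2.3

*Decoupling.* Color each index independently and uniformly with one of four colors. The sum in the lemma equals $256$ times the average, over colorings, of its part in which $(p,q,t,t')$ has colors $(1,2,3,4)$.

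For a fixed coloring, the law of this part is unchanged if the four positions use independent sign sequences. It is then a conditional expectation of

$$\Sigma=\sum\sigma^{(1)}_p\sigma^{(2)}_q\sigma^{(3)}_t\sigma^{(4)}_{t'}\,c_{pqtt'}G_{pq}.$$

By Jensen's inequality it suffices to bound $\Sigma$.

*Flattenings.* Apply Lemma 2.1(b) to the four sequences in turn. This gives

$$\mathbb E\|\Sigma\|_{S_r}^r\le(C\sqrt r)^{4r}\sum_A\|A\|_{S_r}^r .$$

The sum runs over the 16 block matrices $A$ with blocks $c_{pqtt'}G_{pq}$, obtained by declaring each of $p,q,t,t'$ a row index or a column index. Each has rank at most $kn^4\le n^5$, so $\|A\|_{S_r}\le e^5\|A\|$.

It remains to prove $\|A\|\le\lambda\sqrt\nu$. Since $G_{pq}^*=G_{qp}$, the bound (2.2) also holds for the adjoint blocks, and we may replace $A$ by $A^*$. For fixed $p$ and $q$,

$$\sum_{t,t'}|c_{pqtt'}|^2\le\sum_t|x_t|^2|x_{t+q-p}|^2\le\nu.\tag{2.8}$$

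**Case 1: $p$ and $q$ are on the same side.** Take them to be row indices. Let $v=(v_b)$ be a block vector indexed by the columns. Cauchy–Schwarz in each row, followed by (2.8) and (2.2), gives

$$\|Av\|_2^2\le\sum_{p\ne q}\Big(\sum_{t,t'}|c_{pqtt'}|^2\Big)\sum_b\|G_{pq}v_b\|_2^2\le\nu\lambda^2\|v\|_2^2 .$$

**Case 2: $p$ and $q$ are on opposite sides, and $t,t'$ are on the same side.** We may assume that the columns are indexed by $p$ alone, the case of $q$ being identical. The relation $q-p=t'-t$ leaves at most one nonzero block in each row. Hence

$$\|Av\|_2^2=\sum|c_{pqtt'}|^2\|G_{pq}v_p\|_2^2\le\nu\sum_p\sum_{q\ne p}\|G_{pq}v_p\|_2^2\le\nu\lambda^2\|v\|_2^2 .$$

**Case 3: both pairs are split.** If the sides are $(p,t)$ and $(q,t')$, a nonzero block requires $t-p=t'-q$. If they are $(p,t')$ and $(q,t)$, it requires $p+t'=q+t$. In either case $A$ is a direct sum indexed by the common value.

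Within one summand, each pair $(p,q)$ occurs at most once, with a coefficient of modulus at most $\nu$. The squared Frobenius norm of the summand is therefore at most

$$\nu^2\sum_{p\ne q}\|G_{pq}\|_F^2\le\nu^2k\lambda^2\le\nu\lambda^2 .$$

The three cases cover all 16 matrices. ∎

## 3 Discussion

For mask-independent relaxations of polynomial size, block size and number of patterns are inversely proportional, up to logarithmic factors. In this class, the theorem of [1] cannot be improved to blocks of order $n^{1-\delta}$ for any fixed $\delta>0$.

We leave three questions open. First, the lower bound uses the independence of $K$ from the masks when it resamples signs in Lemma 2.4. It says nothing about constraints designed after the masks have been drawn. Second, we do not claim that the logarithmic factors or the exponent $1/6$ are optimal. Third, Theorem 1.3 concerns exact data, and we have not determined how the sensitivity to noise depends on $k$.

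## 4 Appendix

### 4.1 Proof of Lemma 2.5

Let $v_t=(1,|d_1[t]|^2-1,\dots,|d_L[t]|^2-1)\in\mathbb R^{L+1}$. These vectors are independent and have bounded entries. Since $\mathbb E|d|^4=2$, they obey $\mathbb Ev_tv_t^T=I$. The two equations required of $F$ together say that

$$\sum_pF_{pp}v_p=\sum_t\Big(|x_t|^2-\frac1n\Big)v_t .$$

Use the eight parts from Lemma 2.4. The vector $(|x_t|^2-1/n)_t$ is the sum, over pairs of parts $\alpha,\beta$, of the vectors

$$\zeta_t=\frac{|\beta|}n|x_t|^2\mathbf 1_{t\in\alpha}-\frac{\|x_\alpha\|_2^2}n\mathbf 1_{t\in\beta}.$$

Each $\zeta$ is supported on $\alpha\cup\beta$, sums to zero, and obeys $\|\zeta\|_2\le2\sqrt\nu$.

Fix one pair. By Lemma 2.1(c), w.h.p. $\Gamma=\sum_{p\notin\alpha\cup\beta}v_pv_p^T\succeq nI/4$. Set

$$F_{pp}=v_p^T\Gamma^{-1}\sum_t\zeta_tv_t\qquad(p\notin\alpha\cup\beta),$$

and $F_{pp}=0$ otherwise. Then $\sum_pF_{pp}v_p=\sum_t\zeta_tv_t$.

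The first coordinate of $\sum_t\zeta_tv_t$ is zero. So, given the masks outside $\alpha\cup\beta$, each $F_{pp}$ is a linear combination of the independent centered variables $|d_\ell[t]|^2-1$. Its coefficient vector has norm at most $\|\Gamma^{-1}v_p\|_2\|\zeta\|_2\le C\sqrt{\nu L}/n$. Hoeffding's inequality gives $|F_{pp}|\le C\sqrt{\nu L\log n}/n$ w.h.p. Adding the 64 solutions completes the proof. ∎

### 4.2 Proof of Lemma 2.8

We first show that every fixed complex matrix $X$ obeys, w.h.p.,

$$\|\bar{\mathcal R}X-X\|\le\delta\|X\|_F,\qquad\delta=\frac{C\log^{3/2}n}{\sqrt m}.\tag{4.1}$$

By (2.7) with $h_s=\langle W_s,X\rangle$,

$$\|\mathcal RX\|\le M^2\max_\omega\Big|\sum_{p\ne q}\bar d[p]\,d[q]\,X_{pq}\,e^{2\pi i\omega(q-p)/n}\Big|+M^2|\langle W_0,X\rangle| .$$

By symmetry, we may multiply the entries of $d$ by signs. Given $d$, each sum then becomes a quadratic polynomial in the signs with $L^2$ norm at most $\sqrt2M^2\|X\|_F$. Also, $\langle W_0,X\rangle$ is a sum of independent symmetric terms bounded by $M^2|X_{pp}|$. For $r=C\log n$, Lemma 2.1(a) therefore gives $(\mathbb E\|\mathcal RX\|^r)^{1/r}\le Cr\|X\|_F$.

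Symmetrization, Lemma 2.1(b) and Minkowski's inequality now yield

$$\Big(\mathbb E\Big\|\sum_{i=1}^m(\mathcal R_iX-X)\Big\|^r\Big)^{1/r}\le C\sqrt r\,\Big(\mathbb E\Big(\sum_{i=1}^m\|\mathcal R_iX\|^2\Big)^{r/2}\Big)^{1/r}\le Cr^{3/2}\sqrt m\,\|X\|_F .$$

Markov's inequality proves (4.1).

Now let $X$ be Hermitian and $\Delta=\bar{\mathcal R}X-X$. For two of the $B$ intervals, let $X^{\alpha\beta}$ agree with $X$ on the cyclic diagonals $s\in\beta-\alpha$ and vanish elsewhere. Since $\bar{\mathcal R}$ acts on each diagonal separately, $\Delta_{\alpha\beta}$ is a block of $\bar{\mathcal R}X^{\alpha\beta}-X^{\alpha\beta}$. By (4.1), w.h.p. $\|\Delta_{\alpha\beta}\|\le\delta\|X^{\alpha\beta}\|_F$ for all $\alpha,\beta$.

A cyclic shift of $\alpha$ meets at most three intervals, so $\sum_\beta\|X^{\alpha\beta}\|_F^2\le3\|X\|_F^2$. Cauchy–Schwarz and (2.6) give

$$[\Delta]\le\delta\sqrt{3B}\,\|X\|_F,\qquad\|\Delta_T\|_F\le\delta\sqrt{6B}\,\|X\|_F .$$

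Both claims follow from $m\ge CB\log^3n$. ∎
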